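# Identifying Deleted Ridge Statistics from Inexact Broadcasts in Federated Unlearning

Claude

*Autonomous unpublished manuscript*

## Abstract

A ridge-based unlearning server keeps two additive summaries of its data and publishes a classifier after each update. With $d$ features and $c$ classes, a client can identify these summaries from $\lceil d/c\rceil$ exact responses to chosen updates. The obvious remedy is to round, compress, or add noise to the published classifier. We determine how much this achieves. If every broadcast has relative error at most $\eta<1$, a deterministic attack recovers the summaries to any accuracy $\varepsilon$, however the server chooses the errors. Under mild conditions on the parameters, the optimal number of responses is

$$\Theta\!\left(\frac dc\left(1+\frac{\log(1/\varepsilon)}{\log(1/\eta)}\right)\right).$$

The attack also works when the server promises only absolute error $\eta$ on classifiers of norm at most one, up to the sharp threshold $\eta=1/2$. A single deleted sample is much cheaper to expose: at MNIST scale, two float32 responses reveal its label. The results assume unrestricted probes and an exact internal solve. When probes cannot bring the ridge system close to singularity, inexact broadcasts can conceal part of the state permanently.

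## 1 Introduction

Federated unlearning lets a participant withdraw data from a shared model. For a ridge classifier on frozen features, withdrawal can be exact: the server subtracts the departing contribution from a Gram matrix and a feature–label moment, then solves a linear system [1].

Quan and Montana [2] show that this interface exposes the summaries. Their client identifies the state on both sides of a deletion and subtracts the results. In exact arithmetic, each state costs $\lceil d/c\rceil$ probe responses, which is optimal. Their estimator is sensitive to rounding. With float32 broadcasts on MNIST, designed probes recover 92 of 100 deleted labels, while the mean relative error of the deleted moment exceeds one. They list lower precision and added noise among the possible defenses. We ask how inaccurate the broadcast must be before the state is protected, and what a smaller inaccuracy costs the attacker.

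Earlier reconstruction attacks do not settle this question. Bertran et al. recover a deleted sample from two linear models, using public data to estimate the Gram matrix [3]. Dinur and Nissim reconstruct a discrete database from sufficiently accurate subset sums [4]. Cohen et al. carry such attacks into unlearning through specially constructed tasks [5]. For a real vector observed through approximate linear queries, the noise leaves an error that no number of queries removes [6]. Our setting has no such residual error, because the client can change the matrix that the server inverts.

Related work also uses feedback to overcome limited precision. Subtracting an estimate and magnifying the remainder underlies iterative refinement [7], zooming quantizers [8], and adaptive one-bit sensing [9]. We borrow this idea. Its direct application to the Gram matrix has a contraction bound of order $\eta\sqrt d$, which is useless at constant $\eta$. The obstacle is that the regularized Gram matrix must stay positive definite, so magnification is limited by the uncertainty in the matrix being measured.

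Our attack removes this circularity by using a known block of the Gram matrix to magnify an unknown one. It nearly cancels the known block, then tilts the nearly singular subspace slightly toward new coordinates. A tilt of size $\beta$ produces a signal of order $\beta$, while the unknown block disturbs positive definiteness only at order $\beta^2$. The known block can therefore double repeatedly, starting from one entry.

We make three contributions. First, we give an attack that tolerates every relative error below one, and every absolute error below half the promised range. Both thresholds are sharp. Second, we prove a matching lower bound on the number of responses. Third, we derive recovery guarantees for deletions and identify a restriction on probes under which inexact broadcasts do provide protection.

## 2 Background

The server stores $S=\sum_i f_if_i^\top$ and $G=\sum_i f_iy_i^\top$, with features $f_i\in\mathbb R^d$ and one-hot labels $y_i\in\mathbb R^c$. Write $A=S+\gamma I\succ0$. A *probe* is a total perturbation $(P,Q)$, with $P$ symmetric. It produces the head

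$$W=(A+P)^{-1}(G+Q).$$

The probe is *admissible* if $A+P\succ0$, which is the protocol's feasibility condition [1]. Every $(P,Q)$ can be expressed through add and delete messages: $P$ is a difference of Gram matrices, and [2, Lemma 1] realizes any moment change. The client submits differences between consecutive totals and cancels the last total.

The attacker knows a Frobenius ball containing the state. Bounds on the number of records, their norms, and $\gamma$ provide one. Scaling $(A,G,P,Q)$ by a common factor preserves $W$, so we normalize the ball to

$$\mathcal B=\{(A,G):\ A=A^\top,\ \|A-A^\circ\|_F^2+\|G-G^\circ\|_F^2\le1\}.$$

Estimation error is measured in the same joint norm. Logarithms are natural unless a base is shown, and asymptotic notation hides only absolute constants.

## 3 Threat Model

As in the unrestricted model of [2], the server does not check the origin or size of a probe, and no other client updates during identification. The server solves for $W$ exactly but broadcasts a matrix $\widetilde W$. For a known $\eta\in(0,1)$, it satisfies one of two guarantees:

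- **(R) Relative accuracy.** $\|\widetilde W-W\|_F\le\eta\|W\|_F$ for every head.
- **(B) Bounded-range accuracy.** $\|\widetilde W-W\|_F\le\eta$ whenever $\|W\|_F\le1$. Larger heads may receive arbitrary answers.

The errors may depend on the state, the history, and the attack algorithm. Note that (R) implies (B).

Guarantee (R) covers floating-point rounding without overflow or underflow. It is also the contraction condition used for compression in distributed learning [10]. For example, keeping the $k$ largest entries gives $\eta=\sqrt{1-k/(dc)}$. Guarantee (B) covers clipping followed by quantization or bounded noise, and other clipping radii reduce to it by rescaling $G,Q,W$. Independent Gaussian noise of any variance gives (B) with high probability after averaging repeated responses.

### 3.1 Identification from Inexact Broadcasts

**Theorem 1 (recovery at every accuracy).** Let $d\ge2$ and $0<\varepsilon<1$. Assume either (R) with $\eta<1$ or (B) with $\eta<1/2$. Set $\chi=1$ in the first case and $\chi=(1-2\eta)^{-3}$ in the second. A deterministic attack using only admissible probes estimates $(A,G)$ to within $\varepsilon$ from

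$$O\!\left(\Big(\frac dc+\chi\log^2d\Big)\Phi\right)\ \text{responses},\qquad \Phi=1+\frac{\log\frac{d}{(1-\eta)\varepsilon}}{\log(1/\eta)}.\tag{1}$$

Recovery at every accuracy with admissible probes is impossible under (R) with $\eta=1$, and under (B) with $\eta=1/2$.

The proof uses four lemmas. The first three need only (B) with $\eta<1$. Put

$$\theta=\eta^{1/2},\qquad \rho=\eta^{1/4},\qquad \xi=(1-\theta)/4.$$

**Lemma 1 (restricting the head to a subspace).** Let $U$ have orthonormal columns, let $K$ be symmetric, and suppose $U^\top AU+K\succeq\tau_0I$ for a known $\tau_0>0$. For chosen matrices $X$ and $C$, define

$$V=(U^\top AU+K)^{-1}\big(U^\top(G-AX)+C\big).$$

For every $\delta>0$, the attacker can choose an admissible probe with $\|W-X-UV\|_F\le\delta$. Consequently, $\widetilde V=U^\top(\widetilde W-X)$ satisfies

$$\|\widetilde V-V\|_F\le\eta+\delta\quad\text{whenever}\quad\|X\|_F+\|V\|_F+\delta\le1.\tag{2}$$

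**Proof.** Take $P=UKU^\top+\lambda(I-UU^\top)$ and $Q=PX+UC$. Then

$$W-X=(A+P)^{-1}(G-AX+UC).$$

Extend $U$ to an orthonormal basis. The leading block of $A+P$ is then $B=U^\top AU+K$. Let $L\ge\|A\|_2$ be a known bound and take $\lambda\ge2L^2/\tau_0$. The Schur complement satisfies $\Sigma=A_{22}+\lambda I-A_{21}B^{-1}A_{12}\succeq\lambda I/2$, so the probe is admissible. Block inversion gives

$$(A+P)^{-1}=\begin{pmatrix}B^{-1}&0\\0&0\end{pmatrix}+\begin{pmatrix}-B^{-1}A_{12}\\I\end{pmatrix}\Sigma^{-1}\begin{pmatrix}-B^{-1}A_{12}\\I\end{pmatrix}^{\!\top}.$$

The last term has norm at most $2(1+L^2/\tau_0^2)/\lambda$. Since $\mathcal B$ bounds $G-AX+UC$, the attacker can compute a sufficient $\lambda$. ∎

The next lemma shows that knowing $A$ on a subspace lets the attacker read residuals on that subspace to comparable accuracy.

**Lemma 2 (magnified reading).** Suppose the attacker knows a symmetric $\widehat B$, a matrix $\widehat Z$, and numbers $t,e>0$ with

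$$\|U^\top AU-\widehat B\|_2\le t,\qquad \|Z-\widehat Z\|_F\le e,$$

where $Z=U^\top(G-AX)$ and $\|X\|_F\le\xi$. One response gives an estimate of $Z$ with error at most $\theta e+2t$.

**Proof.** Put $v=(1+\theta)/2$, $\tau=t+e/v$, and $E=U^\top AU-\widehat B$. Apply Lemma 1 with $K=\tau I-\widehat B$ and $C=-\widehat Z$. Since $\tau I+E\succeq(e/v)I$,

$$V=(\tau I+E)^{-1}(Z-\widehat Z),\qquad\|V\|_F\le v.$$

Choose $\delta=\min\{\xi,\theta v-\eta\}>0$. As $2\xi+v=1$, Equation (2) gives $\|\widetilde V-V\|_F\le\theta v$. The new estimate $\widehat Z+\tau\widetilde V$ has error

$$\|EV+\tau(V-\widetilde V)\|_F\le tv+\tau\theta v\le\theta e+2t.\qquad∎$$

**Lemma 3 (doubling the known block).** Let $\mathcal I,\mathcal J$ be disjoint coordinate sets with $1\le|\mathcal J|\le|\mathcal I|$. Suppose $A_{\mathcal{II}}$ is known to Frobenius error $t\in(0,1)$. Put

$$q=\left\lceil\frac{|\mathcal J|}{c}\right\rceil,\qquad n=\left\lceil\frac{\log(1/t)}{\log(1/\rho)}\right\rceil,\qquad \Gamma=\frac{2^{14}d^2}{\rho(1-\rho)^5}.$$

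Then $2(q+1)n$ responses determine the principal block of $A$ and the rows of $G$ indexed by $\mathcal I\cup\mathcal J$, with joint error at most $\Gamma t$.

**Proof.** For a coordinate set $\mathcal K$, let $U_{\mathcal K}$ list its standard basis vectors. Split the columns of $(\xi/\sqrt d)U_{\mathcal J}$ into matrices $X_1,\dots,X_q\in\mathbb R^{d\times c}$, padding with zeros, and set $X_0=0$. Each has Frobenius norm at most $\xi$. Define

$$Z_i^{\mathcal K}=U_{\mathcal K}^\top(G-AX_i),\qquad 0\le i\le q.$$

Here $Z_0^{\mathcal K}=G_{\mathcal K}$, and the differences $Z_0^{\mathcal K}-Z_i^{\mathcal K}$ list the columns of $(\xi/\sqrt d)A_{\mathcal{KJ}}$. If every $Z_i^{\mathcal K}$ is known to within $e$, then $A_{\mathcal{KJ}}$ is known to within $\Lambda e$, where $\Lambda=2d/\xi$. The center of $\mathcal B$ gives initial estimates with $e=2$. We always symmetrize estimates of principal blocks, which cannot increase their error.

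*The cross block.* Apply Lemma 2 with $U=U_{\mathcal I}$, $n$ times for each $i$. Every $Z_i^{\mathcal I}$ then has error at most

$$2\theta^n+\frac{2t}{1-\theta}\le\frac t\xi=:e_1.$$

Thus $A_{\mathcal{IJ}}$ is known to within $\Lambda e_1$.

*The new block.* Choose $\mathcal I'\subseteq\mathcal I$ with $|\mathcal I'|=|\mathcal J|$, and set

$$\beta=\frac{\rho-\theta}{2\Lambda},\qquad \nu=\sqrt{1+\beta^2},\qquad U=\frac{U_{\mathcal I'}+\beta U_{\mathcal J}}{\nu}.$$

This matrix has orthonormal columns, and

$$\begin{aligned}\nu^2U^\top AU&=A_{\mathcal I'\mathcal I'}+\beta\big(A_{\mathcal I'\mathcal J}+A_{\mathcal I'\mathcal J}^\top\big)+\beta^2A_{\mathcal{JJ}},\\ \nu\,U^\top(G-AX_i)&=Z_i^{\mathcal I'}+\beta Z_i^{\mathcal J}.\end{aligned}\tag{3}$$

Suppose every $Z_i^{\mathcal J}$ currently has error at most $e$. The first line of (3) is known to within $t'=t+2\beta\Lambda e_1+\beta^2\Lambda e$, and the second to within $e_1+\beta e$. One application of Lemma 2 for each $i$ gives the second line to within $\theta(e_1+\beta e)+2t'$.

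Subtract the estimate of $Z_i^{\mathcal I'}$ and divide by $\beta$. The new error in each $Z_i^{\mathcal J}$ is at most

$$(\theta+2\beta\Lambda)e+\frac{2e_1+2t+4\beta\Lambda e_1}{\beta}\le\rho e+\frac{3e_1}{\beta},$$

using $t\le e_1/4$ and $\beta\Lambda\le1/8$. After $n$ such sweeps, the error is at most

$$2t+\frac{3e_1}{\beta(1-\rho)}\le\frac{4e_1}{\beta(1-\rho)}=:e_2.$$

The total error over all recovered blocks is at most

$$t+2\Lambda e_1+\Lambda e_2+e_1+e_2\le6\Lambda e_2=\frac{192\,d^2\,t}{\xi^3\rho(1-\rho)^2}\le\Gamma t,$$

because $\xi\ge(1-\rho)/4$. ∎

The thresholds in Theorem 1 arise only when starting the recursion.

**Lemma 4 (the first diagonal entry).** Under either assumption of Theorem 1, $A_{11}$ can be estimated to within $t\in(0,1)$ from $O\big(\chi(1+\log(1/t)/\log(1/\eta))\big)$ admissible probes.

Supplementary Section A gives the proof.

**Proof of Theorem 1.** Let $h=\lceil\log_2d\rceil$ and $t_k=\varepsilon\Gamma^{k-h}$. Estimate $A_{11}$ to within $t_0$. For $k=0,\dots,h-1$, apply Lemma 3 to the first $2^k$ coordinates and the next $\min(2^k,d-2^k)$. The error passes from $t_k$ to $t_{k+1}$, so the last step returns $(A,G)$ to within $\varepsilon$.

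Since $1-\rho\ge(1-\eta)/4$,

$$n_k:=\left\lceil\frac{\log(1/t_k)}{\log(1/\rho)}\right\rceil=O\big((h-k+1)\Phi\big).$$

The first entry costs $O(\chi h\Phi)$ responses, and step $k$ costs at most $2(2^k/c+2)n_k$. Summing, with $\sum_{k<h}2^k(h-k+1)=O(d)$, gives (1).

Under (R) with $\eta=1$, the server may always broadcast zero. Under (B) with $\eta=1/2$, consider the states $(A,G)$ and $(A+aI,G)$ for any $a>0$. Their heads under a probe admissible for both satisfy

$$W-W'=a(A+P+aI)^{-1}W,\qquad\text{so}\qquad\|W-W'\|_F\le\|W\|_F.$$

The server broadcasts $(W+W')/2$ if $\|W\|_F\le1$, and $W'$ otherwise. This answer is valid for both states, so they cannot be distinguished. ∎

### 3.2 Response Complexity

As in [2], lower bounds are over the algebraic state class, without requiring $G$ to come from a particular labelled dataset. Assume $A^\circ\succeq(1+\gamma)I$, so every state in $\mathcal B$ has $S\succeq0$. Write $N=dc$ for the dimension of a head and $D=d(d+1)/2+dc$ for that of a state.

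A direct count of possible responses does not work under (R). The broadcast must track the magnitude of $W$, which has unbounded range. We show that extreme magnitudes are too rare to help.

**Theorem 2 (lower bound for randomized attacks).** For each $\eta\in(0,1)$, there is a memoryless server satisfying (R) with the following property. Draw the state uniformly from $\mathcal B$ and let $0<\varepsilon<1$. Every randomized adaptive attack with $m$ responses has

$$\Pr[\text{error}\le\varepsilon]\le2\varepsilon^D\big(2NT\eta^{-N}\big)^m,\qquad T=2d\log\frac{8D}{\varepsilon^D}+\log\frac{1+\eta}{1-\eta}.\tag{4}$$

This holds even if inadmissible probes are allowed and receive a rejection message.

Supplementary Section B gives the proof. Let $m^*$ be the least number of responses with which a deterministic attack using admissible probes guarantees error at most $\varepsilon$.

**Corollary 1 (optimal response complexity).** Suppose $d\ge3$, $c\le d/\log^2d$, $\varepsilon\le1/d$, and $\eta^{dc}\le1/(d\log(1/\varepsilon))$. Under (R), and under (B) with $\eta\le0.49$,

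$$m^*=\Theta\!\left(\frac dc\left(1+\frac{\log(1/\varepsilon)}{\log(1/\eta)}\right)\right).$$

**Proof.** The condition on $\eta^{dc}$ gives $N\log(1/\eta)\ge\log(d\log(1/\varepsilon))\ge1$, hence $1-\eta\ge1/(2N)$. The numerator in $\Phi$ is therefore $O(\log(1/\varepsilon))$, and Theorem 1 gives the upper bound.

The same conditions give $\log(2NT)=O(N\log(1/\eta))$. Taking logarithms in (4) yields

$$m^*=\Omega\!\left(\frac{D\log(1/\varepsilon)}{N\log(1/\eta)}\right),\qquad\text{where}\quad \frac DN\ge\frac d{2c}.$$

Finally, $m^*\ge d/c$ follows from the null-direction argument of [2]. Answer exactly at the center of $\mathcal B$. If $mc<d$, some unit vector $v$ is orthogonal to every column of every returned head. The state $(A^\circ+vv^\top,G^\circ)$ gives the same responses and lies at distance $1>2\varepsilon$. Both lower bounds apply under (B), since (R) implies (B). ∎

The conditions include the dimensions $d=512$, $c=10$ used in [2]. For those dimensions, they allow every $\eta\le0.997$ even at $\varepsilon=10^{-100}$.

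### 3.3 Restricted Probes

Theorem 1 depends on nearly cancelling the Gram matrix. Some such ability is necessary.

**Proposition 1 (what restricted probes cannot reveal).**

1. Suppose probes must come from a public set on which $A+P\succeq\mu I$. Let $E\succeq0$. A server holding $(A+E,G+F)$ may always broadcast the head of $(A,G)$ under (R) if $F=0$ and $\|E\|_2\le\eta\mu$. It may do so under (B) if $\|E\|_2+\|F\|_F\le\eta\mu$.
2. Suppose $P=0$ for every probe, and let $v$ be a uniformly random unit vector. There is a server satisfying (R) against which $m$ responses distinguish $(I,G)$ from $(I+vv^\top,G)$ with advantage at most $2mc\,e^{-\eta^2d/2}$.

**Proof.** Let $W'$ be the head of the perturbed state. The first claim follows from $W'-W=(A+P)^{-1}(F-EW')$.

For the second, run the attack with exact answers $W_j$ for $(I,G)$. These answers are independent of $v$. The other state has head $W_j-vv^\top W_j/2$, whose norm is at least $\|W_j\|_F/2$. Hence $W_j$ is also a valid answer for it whenever $\|v^\top W_j\|_2\le\eta\|W_j\|_F$. This can fail only if $|v^\top u|>\eta$ for one of at most $c$ left singular vectors $u$ of $W_j$. The spherical-cap bound $\Pr[|v^\top u|>\eta]\le2e^{-\eta^2d/2}$ and a union bound finish the proof. ∎

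For example, requiring $P\succeq0$ gives $\mu=\lambda_{\min}(A)$. Under (B), the server can then conceal an entire record whose feature satisfies $\|f\|_2^2+\|f\|_2\le\eta\mu$. The second claim shows that, at constant $\eta$, the moment probes of [2] need exponentially many responses to detect even a doubled eigenvalue.

## 4 Recovering Deleted Statistics

The numerical values below are evaluations of proved bounds. We report no experiments.

### 4.1 Sample-level probing

Deleting one sample changes $G$ by $fy^\top$. The Gram matrix need not be identified to measure this change.

**Proposition 2 (dimension-free moment recovery).** Under (R), $n$ probes with $P=\lambda I$, $\lambda>0$, give

$$\|\widehat G-G\|_F\le\big(\eta+\|A\|_2/\lambda\big)^n\|G\|_F.$$

**Proof.** Start from $\widehat G=0$. Submit $Q=-\widehat G$ and replace $\widehat G$ by $\widehat G+\lambda\widetilde W$. The new error is $AW+\lambda(W-\widetilde W)$, and $\|W\|_F$ is at most the old error divided by $\lambda$. ∎

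For float32 broadcasts, take $\eta=2^{-24}$ and $\lambda\ge\|A\|_2/\eta$. Suppose the ledger holds 60,000 records with mean feature norm $\bar f$, so $\|G\|_F\le60{,}000\,\bar f$. One response before the deletion and one after determine $fy^\top$ to within $0.015\,\bar f$.

The largest column identifies the label whenever the error is below $\|f\|_2/2$ [2, Proposition 3]. Two responses therefore recover the label of every record with $\|f\|_2\ge0.03\,\bar f$. Four reduce the error below $2\times10^{-9}\bar f$. The designed attack in [2] uses 104 probe responses.

### 4.2 Class- and client-level probing

Applying Theorem 1 on both sides of an isolated deletion recovers $(S_{\rm del},G_{\rm del})$ to within $2\varepsilon$, since the fixed regularizer cancels. The attacker can choose $\varepsilon$ relative to the deleted block. The error amplification that affects small deletions in [2] then costs only logarithmically many further sweeps.

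For unrestricted deleted blocks, Corollary 1 also gives the optimal order. Fix a known post-deletion state $(\gamma I,0)$ and let the pre-deletion state range over $\mathcal B$. Recovering the block is then equivalent to identifying that state.

For small $\eta$, ordinary iterative refinement [7] gives a simpler attack whose linear systems are well conditioned.

**Proposition 3 (refinement at high precision).** Assume (R), $\eta\sqrt d\le1/12$, and a known symmetric $\widehat A$ with $\|A-\widehat A\|_2\le t$. Then $\lceil d/c\rceil$ probes satisfying $tI\preceq A+P\preceq3tI$ determine $A$ to Frobenius error $36\eta\sqrt d\,t$.

**Proof.** Put $P=2tI-\widehat A$ and $B=A+P$. Let $Q$ run through the column blocks of $\psi I$, with $\psi$ large enough to make the contribution of $G$ negligible. Dividing the stacked responses by $\psi$ gives $\widetilde H$ with

$$\|\widetilde H-B^{-1}\|_F\le2\eta\sqrt d/t\le1/(6t).$$

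Since $\sigma_{\min}(B^{-1})\ge1/(3t)$, we have $\|\widetilde H^{-1}\|_2\le6t$. The identity $\widetilde H^{-1}-B=\widetilde H^{-1}(B^{-1}-\widetilde H)B$ bounds the error of the estimate $\widetilde H^{-1}-P$. ∎

With float32 broadcasts, $d=512$, and $c=10$, each sweep of 52 responses reduces the error bound by a factor above 20,000. The perturbed Gram matrix $S+P$ stays positive semidefinite as long as $t\ge\gamma$.

## 5 Discussion and Conclusions

Against unrestricted probes, inexact broadcasts slow identification by a factor of order $1+\log(1/\varepsilon)/\log(1/\eta)$. They do not limit its final accuracy. Even a server that releases only the largest entry of each head satisfies (R), and so eventually reveals its whole state.

The result has clear limits. The probes are large and need not come from the encoder. The recursion in Theorem 1 creates nearly singular systems, can make $S+P$ indefinite, and generally needs more internal precision than float64 provides. It establishes what output perturbation alone can guarantee. Propositions 2 and 3 use well-conditioned systems and are the relevant attacks for float32 broadcasts. Releasing a fixed subset of entries satisfies neither of our guarantees.

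Proposition 1 suggests combining broadcast noise with a public rule that limits how much of the Gram matrix a client may remove. We leave open the optimal cost under such a rule, the cost of recovering a deletion of intermediate rank, and whether the $\log^2d$ term is necessary when $c$ is close to $d$.

# Supplementary Material

## A The First Diagonal Entry

**Proof of Lemma 4.** Maintain an interval $[\alpha,\alpha+\ell]$ containing $A_{11}$, initially with $\ell=2$. Write $y=A_{11}-\alpha\in[0,\ell]$, let $g$ be the first row of $G$, and let $u=(1,0,\dots,0)\in\mathbb R^{1\times c}$. For any $s>0$, apply Lemma 1 to the first coordinate with $X=0$ and $K=s-\alpha$. It gives access to

$$V=\frac{g+C}{y+s}.$$

We shrink the interval until $\ell\le2t$ and return its midpoint.

**Relative accuracy.** Since $2\theta/(1+\theta)<\rho$, we can choose $s>0$ with $2\theta(\ell+s)/(1+\theta)=\rho\ell$. Guarantee (R) gives $\|\widetilde V-V\|_2\le\eta\|V\|_2+2\delta$. Take $C=\psi u$ and put $z=\widetilde V_1/\psi$. Then

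$$|z(y+s)-1|\le\eta+\frac{2\|g\|_2+2\delta(\ell+s)}{\psi}\le\theta$$

for a sufficiently large known $\psi$. Thus $z>0$, and $y+s$ lies in

$$\left[\frac{1-\theta}{z},\frac{1+\theta}{z}\right]\cap(0,\ell+s].$$

This interval has length at most $2\theta(\ell+s)/(1+\theta)=\rho\ell$. Each response therefore contracts $\ell$ by $\rho$.

**Bounded-range accuracy.** The head must now stay in range, so we also track $g$. Maintain an estimate $\widehat g$ and a number $\zeta>0$ with

$$\|g-\widehat g\|_2\le\tfrac34(y+\zeta).\tag{5}$$

The center of $\mathcal B$ satisfies this with $\zeta=4/3$.

A *centering step* takes $s=\zeta$, $C=-\widehat g$, and $\delta=\eta/8$. Then $\|V\|_2\le3/4$, so (2) applies. The estimate $\widehat g+\zeta\widetilde V$ has error

$$\|yV+\zeta(V-\widetilde V)\|_2\le\tfrac34\big(y+\tfrac32\eta\zeta\big).$$

The step preserves (5) and multiplies $\zeta$ by $3\eta/2<3/4$, although $y$ is unknown.

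Put $\kappa=\frac12-\eta$ and $b=(1-2\eta)/(1+6\eta)$. A *round* first applies centering steps until $\zeta\le\kappa b\ell/4$. It then sets $s=b\ell$ and makes two probes, with

$$C=-\widehat g\pm(1-\kappa/2)s\,u.$$

By (5), both have $\|V\|_2\le1-\kappa/4$. Divide the difference of the first entries of the two readings by $2(1-\kappa/2)$. For small $\delta$, this estimates $\phi(y)=s/(y+s)$ with error at most

$$\frac{\eta+\delta}{1-\kappa/2}\le\frac{\eta}{1-\kappa}=\frac{2\eta}{1+2\eta}.$$

The function $\phi$ is convex and strictly decreasing. Across any subinterval of $[0,\ell]$ of length $(1-b^2)\ell$, it drops by at least

$$\phi(b^2\ell)-\phi(\ell)=\frac{1-b}{1+b}=\frac{4\eta}{1+2\eta}.$$

The consistent values of $y$ therefore lie in an interval of length $(1-b^2)\ell$. Raise $\alpha$ to the smallest consistent value of $A_{11}$ and replace $\ell$ by $(1-b^2)\ell$. Add the increase in $\alpha$ to $\zeta$. This leaves $y+\zeta$ unchanged and preserves (5).

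It remains to count responses. We have $b\ge\kappa/2$ and $2\eta\le1-b^2\le16\eta$. After a round, $\zeta$ is at most twice the old interval length, so every round starts with $\zeta\le\ell/\eta$. Its number of centering steps is at most

$$\left\lceil\frac{\log(8/(\eta\kappa^2))}{\log(2/(3\eta))}\right\rceil=O(\log(1/\kappa)).$$

Each round decreases $\log\ell$ by at least

$$\max\left\{\frac{\kappa^2}{4},\ \log\frac1{16\eta}\right\}=\Omega\big(\kappa^2\log(1/\eta)\big).$$

Since $\log(1/\kappa)\le1/\kappa$, the claimed bound follows. ∎

## B The Response Lower Bound

We use the Remez inequality of Brudnyi and Ganzburg [11]. Let $\mathcal B\subset\mathbb R^D$ be a convex body, let $\Omega\subseteq\mathcal B$ be measurable with relative volume $w>0$, and let $p$ be a real polynomial of degree at most $k$. Then

$$\sup_{\mathcal B}|p|\le(4D/w)^k\sup_\Omega|p|.\tag{6}$$

**Proof of Theorem 2.** We define a server, bound the range of the head for most states, and compare the responses with ones that carry no information.

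**The server.** Identify heads with vectors in $\mathbb R^N$. Let $\pi(dz)=\|z\|^{-N}dz$, and let $v_N$ be the volume of the unit ball. For $W\ne0$, the server samples from $\pi$ conditioned on

$$B_W=\{z:\|z-W\|\le\eta\|W\|\}.$$

It returns zero when $W=0$. This server satisfies (R). The function $\|z\|^{-N}$ is subharmonic away from zero, since its Laplacian is $2N\|z\|^{-N-2}$. The mean-value inequality gives

$$\pi(B_W)\ge v_N\eta^N.\tag{7}$$

**The range of one response.** Fix a probe. Wherever $A+P$ is invertible, $\|W\|_F^2=p_1/p_2$, where

$$p_1=\|\operatorname{adj}(A+P)(G+Q)\|_F^2,\qquad p_2=\det(A+P)^2.$$

Both are nonzero polynomials in the state, of degree at most $2d$. Put $J=8D\varepsilon^{-D}$. By (6), each set $\{p_i<J^{-2d}\sup_{\mathcal B}p_i\}$ has relative volume at most $\varepsilon^D/2$. Call a state *exceptional* for the probe if it belongs to either set.

Let $r=(\sup_{\mathcal B}p_1/\sup_{\mathcal B}p_2)^{1/2}$. Every nonexceptional state has $rJ^{-d}\le\|W\|_F\le rJ^d$. Its ball $B_W$ thus lies in the shell

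$$\mathcal S=\{z:(1-\eta)rJ^{-d}\le\|z\|\le(1+\eta)rJ^d\},\qquad\pi(\mathcal S)=Nv_NT.$$

Define a reference response that is a rejection with probability $1/2$ and otherwise follows $\pi$ conditioned on $\mathcal S$. Its law depends only on the probe. By (7), the true response law at every nonexceptional state is at most $M=2NT\eta^{-N}\ge2$ times the reference law.

**Adaptive attacks.** Consider running the attack with reference responses. Its transcript is then independent of the state. On histories whose first $j$ probes are nonexceptional, the true joint law of the state, the attacker's random choices, and the first $j$ responses is at most $M^j$ times the reference joint law. This follows by multiplying the one-step bounds.

Under the reference law, the state is exceptional for probe $j+1$ with probability at most $\varepsilon^D$. In the true experiment, the first exception therefore occurs at that probe with probability at most $M^j\varepsilon^D$.

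Likewise, an estimate independent of the state has error at most $\varepsilon$ with probability at most $\varepsilon^D$. Success without any exception therefore has true probability at most $M^m\varepsilon^D$. Adding these contributions gives

$$\Pr[\text{error}\le\varepsilon]\le\varepsilon^D\sum_{j=0}^mM^j\le2\varepsilon^DM^m.\qquad∎$$
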